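# Learning Mixtures of Ill-Conditioned Gaussian Graphical Models with Unknown Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a mixture of $k$ Gaussians with arbitrary covariances is believed to require time exponential in $k$. A common remedy is to model each component by a simple graph, such as a tree. It has remained open whether this helps when the graphs are unknown, differ between components, and carry arbitrarily strong correlations.

We show that it does. Mixtures of $k$ Gaussian graphical models of treewidth $w$ in $\mathbb R^n$ can be learned to total variation error $\varepsilon$ in time $\exp(\operatorname{poly}(w,\log(nk/\varepsilon)))$, multiplied by the logarithm of the condition number. No separation or minimum weight is assumed. We also show that the problem on any graph of treewidth $w$ is as hard as learning unrestricted Gaussian mixtures in dimension $w^{\Omega(1)}$.

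## 1. Introduction

High-dimensional data often come from several populations, each with its own pattern of dependence. Mixtures of graphical models were introduced to describe such data (Thiesson et al., 1998; Meilă & Jordan, 2000). If the population of each sample is known, its covariance can be estimated directly. Even a sparse graph can then be recovered without a bound on the condition number (Misra et al., 2020; Kelner et al., 2020). Without population labels, the graphs are needed to cluster the data, and the clusters are needed to find the graphs.

This leads to the question we study: *for which classes of unknown graphs can a mixture of Gaussian graphical models be learned without exponential cost in the number of components?*

**Gaussian mixtures.** Polynomially many samples suffice for every Gaussian mixture (Ashtiani et al., 2020), so the difficulty is computational. The general algorithms are polynomial only for fixed $k$ (Moitra & Valiant, 2010; Bakshi et al., 2022). Statistical query algorithms need complexity $n^{\Omega(k)}$ when $n$ is a sufficiently large polynomial in $k$ (Diakonikolas et al., 2017), and lattice problems give further evidence of hardness (Bruna et al., 2021). In the hard instances, the components are very thin along one hidden direction.

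Faster algorithms exclude such directions by assumption. Spherical mixtures can be learned in quasi-polynomial time (Diakonikolas & Kane, 2020), and for a common spherical covariance in polynomial time (Do & Dao, 2026). Chen et al. (2025) allow well-conditioned covariances, at cost $n^{\operatorname{poly}(k/\varepsilon)}$. For discrete graphical models, Anandkumar et al. (2012) allow different graphs, but need rank conditions and small separators in the union of the graphs. We know of no earlier guarantee for arbitrary mixtures of Gaussian trees that improves on those for unrestricted mixtures.

In Section 2 we give a quasi-polynomial algorithm for all graphs of polylogarithmic treewidth. It first estimates a component in all but polylogarithmically many thin directions (Section 2.1). It then finds those directions by a convex program, without recovering the graph (Section 2.2). In Section 3 we show that every graph of large treewidth can encode the hard instances.

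**Squared-polynomial models.** We briefly describe the densities that the algorithm outputs. Let $\Gamma_1,\dots,\Gamma_J$ be Gaussian densities, called *references*. Let $\phi_j(x)$ be the vector of $\Gamma_j$-orthonormal Hermite polynomials of degree at most $D$. Every positive semidefinite block matrix $A=\operatorname{diag}(A_1,\dots,A_J)$ of trace one defines a probability density

$$p_A(x)=\sum_{j=1}^J\Gamma_j(x)\,\phi_j(x)^\top A_j\phi_j(x).\tag{1}$$

The *size* of this model is $M=J\binom{n+D}{D}$. Such convex families are known as PSD models (Rudi & Ciliberto, 2021), and PSD fitting has been applied to Gaussian mixtures before (arXiv:2612.38154). Our contribution is the construction of suitable references.

We call $\Gamma$ an *$r$-reference* for a Gaussian $G$ if, in affine coordinates where $\Gamma=\mathcal N(0,I)$, we have $G=\mathcal N(a,S)$ with

$$\|a\|\le r,\qquad \|S-I\|_F\le r,\qquad r^{-1}I\preceq S\preceq rI.\tag{2}$$

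The lower bound on $S$ is the hard part to achieve.

## 2. Learning the Mixture

Throughout, $n\ge2$ and Gaussians are nondegenerate. A symmetric matrix is *supported on* a graph if its nonzero off-diagonal entries correspond to edges. A Gaussian is a *graphical model* on the graph if its inverse covariance is supported on it.

We treat a slightly larger class. For $K\ge1$ and $0\le w<n$, let $\mathcal G(w,K)$ contain all $\mathcal N(\mu,\Sigma)$ such that

$$K^{-1}\Theta\preceq\Sigma^{-1}\preceq\Theta\tag{3}$$

for some $\Theta$ supported on some graph of treewidth at most $w$.

Running times count operations on real numbers. We allow elementary functions, symmetric eigendecompositions at polynomial cost, and uniform and Gaussian random numbers. All implicit constants are absolute.

**Theorem 1.** *Let $P$ be a mixture of $k$ Gaussians from $\mathcal G(w,K)$ whose covariances have condition number at most $\kappa$. For $0<\varepsilon<1$, put $\ell=(K+w)\log(2nk/\varepsilon)$. Given these parameters, an algorithm using $\exp(\ell^{O(1)})$ samples and time $\exp(\ell^{O(1)})\log(2\kappa)$ outputs a density $\hat p$ such that, with probability at least $0.9$,*

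$$\operatorname{TV}(P,\hat p)\le\varepsilon .$$

*The density can be evaluated and sampled in expected time $\exp(\ell^{O(1)})$.*

**Proof.** We treat the reference as a random variable. We construct a distribution over references that puts quasi-polynomial mass near each component, and then fit (1) to many draws from it. The main step is the following lemma, proved in Sections 2.1–2.3.

**Lemma 2.** *Let $P$ be any distribution with $P\ge\alpha G$, where $G\in\mathcal G(w,K)$ has condition number at most $\kappa$. Put $L=\lceil c_0(K+w)\log(en/\alpha)\rceil$ for a sufficiently large constant $c_0$. A randomized procedure using $\exp(L^{O(1)})$ samples and time $\exp(L^{O(1)})\log(2\kappa)$ returns an $L^{O(1)}$-reference for $G$ with probability at least $\exp(-L^{O(1)})$.*

We also need two facts about the model (1), proved in Appendix A.

**Lemma 3.** *Let $r\ge1$ be an integer and $\Gamma$ an $r$-reference for $G$. The model with reference $\Gamma$ and degree $12r^3$ contains a density $q$ with $\operatorname{TV}(G,q)\le e^{-r^2}$.*

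**Lemma 4.** *Fix a model of size $M$ and $0<\delta\le1/2$. From $\operatorname{poly}(M/\delta)$ samples of any distribution $P$, one can compute in time $\operatorname{poly}(M/\delta)$ a parameter $\hat A\succeq(\delta/M)I$ such that, with probability at least $1-\delta$,*

$$\mathbf E_P[q/p_{\hat A}]\le1+3\delta\quad\text{for every $q$ in the model.}$$

Set $\alpha=\varepsilon^2/(10k)$ and run Lemma 2 independently $\exp(L^{O(1)})$ times. With probability at least $0.95$, the outputs include an $r$-reference for every component of weight at least $\alpha$, where $L\le r\le L^{O(1)}$. The other components have total weight at most $\varepsilon^2/10$. By Lemma 3, the model with all these references and degree $12r^3$ contains a density $q$ with $\operatorname{TV}(P,q)\le\eta:=\varepsilon^2/5$.

Let $\hat p$ be the output of Lemma 4 for $\delta=\varepsilon^2/20$. The function $g=\sqrt{Pq}$ lies between $P$ and $q$, so $\|P-g\|_1\le2\eta$ and $\int g\ge1-\eta$. By Cauchy–Schwarz,

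$$\|g-\hat p\|_1^2\le\int\frac{(g-\hat p)^2}{\hat p}=\mathbf E_P\Big[\frac q{\hat p}\Big]-2\int g+1\le3\delta+2\eta .$$

Hence $\operatorname{TV}(P,\hat p)\le\eta+\frac12\sqrt{3\delta+2\eta}\le\varepsilon$. Evaluation uses (1), and a sampler is given in Appendix A. ∎

Some special cases help to read the theorem. For $w=K=1$ it covers all mixtures of Gaussian trees. Each component may have its own tree, and the union of the trees may be the complete graph. For $w=0$ it covers arbitrary variances with well-conditioned correlation matrices. In general, the sample size does not depend on $\kappa$, and exponentially large condition numbers cost only a polynomial factor in time.

We now prove Lemma 2. Fix $G=\mathcal N(\mu,\Sigma)$ and $\Theta$ as in (3), and put $s=w+1$. The graph of $\Theta$ lies in a chordal graph whose cliques have at most $s$ vertices. Cholesky factorization in a perfect elimination order therefore gives

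$$\Theta=\sum_{e=1}^n v_ev_e^\top,\qquad|\operatorname{supp}v_e|\le s,\qquad v_e^\top\Theta^{-1}v_e=1.\tag{4}$$

The procedure makes two kinds of bets.

- It draws a sample and bets that it came from $G$. We call such a sample *pure*. The bet succeeds with probability $\alpha$.
- It *guesses* an object uniformly from a set of size at most $\exp(L^{O(1)})$.

There are $L^{O(1)}$ bets in total, so we analyze a run in which all succeed. Any run that meets an undefined operation or exceeds its time budget is aborted.

### 2.1 Estimating All but a Few Directions

**Lemma 5.** *In time $\exp(L^{O(1)})$ and with probability $\exp(-L^{O(1)})$, one can find a vector $m$ and a matrix $Q\succ0$ such that*

$$\|Q^{-1/2}(\mu-m)\|\le L^8,\qquad\|Q^{-1/2}\Sigma Q^{-1/2}-I\|_F\le L^8,\qquad Q\preceq e^{L^2}\Sigma.\tag{5}$$

Diakonikolas et al. (2023) obtain relative Frobenius error $\operatorname{poly}(1/\alpha)$ in polynomial time, whereas we need polylogarithmic error. We repeatedly shrink an upper bound on $\Sigma$, as in the recursive preconditioning of Kamath et al. (2019). Each step reads the parameters from the score of a smoothed density. Such scores are also central to Chen et al. (2025).

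**Proof.** Call $(C,m,\hat\Sigma)$, with $C\succ0$, *valid* if in coordinates where $C=I$,

$$\Sigma\preceq LI,\qquad0\preceq\hat\Sigma\preceq LI,\qquad\|\hat\Sigma-\Sigma\|_F\le L^3,\qquad\|m-\mu\|\le L^4 .$$

Below, an event is *likely* if it has probability at least $0.99$. Constants in $O(\cdot)$ do not depend on $c_0$.

*Initialization.* Estimate $\Sigma$ by the empirical covariance $E$ of $O(s\log n)$ normalized differences of pure samples. Gaussian covariance concentration and a union bound make it likely that $\frac12\Sigma_{JJ}\preceq E_{JJ}\preceq2\Sigma_{JJ}$ for all index sets $J$ of size $s$.

Let $\Psi=\sum_{|J|=s}(E_{JJ})^{-1}$, with each term padded by zeros. Since $(\Sigma_{JJ})^{-1}\preceq\Sigma^{-1}$, we have $\Psi\preceq2n^s\Sigma^{-1}$. Conversely, $v_e^\top\Sigma v_e\le K$ by (3) and (4). For $J\supseteq\operatorname{supp}v_e$, Cauchy–Schwarz then gives $v_ev_e^\top\preceq K(\Sigma_{JJ})^{-1}\preceq2K\Psi$. Thus $\Sigma^{-1}\preceq2Kn\Psi$, and $C_0=2n^{s+1}\Psi^{-1}$ satisfies

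$$n\Sigma\preceq C_0\preceq e^L\Sigma .$$

If $m$ is one more pure sample, $(C_0,m,0)$ is likely valid.

We now show how to pass, with constant probability, from a valid triple to a valid triple $(C',m',\hat\Sigma')$ such that

$$C'\preceq L^7C,\qquad C'\preceq\tfrac34C+L\Sigma+N,\qquad N\succeq0,\quad\operatorname{rank}N\le2L^{13}.\tag{6}$$

We work in coordinates where $C=I$ and write $\gamma_\tau=\mathcal N(0,\tau I)$.

*Step 1: fitting.* The Gaussian $\Gamma=\mathcal N(m,\hat\Sigma+I)$ is an $r$-reference for $G_1=G*\gamma_1$, with $r=L^4$. Apply Lemma 4 to $P*\gamma_1\ge\alpha G_1$, using reference $\Gamma$, degree $12r^3$ and $\delta=0.01$. We claim that when it succeeds, its output $p$ satisfies

$$\operatorname{KL}(G_1\|p)\le h:=1+\log(4/\alpha).\tag{7}$$

Take $q$ from Lemma 3. The set $\{q\ge G_1/2\}$ contributes at most $\mathbf E_{G_1}\log(1+2q/p)\le\log(4/\alpha)$ to the divergence, by Jensen's inequality.

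The complement has $G_1$-mass at most $2e^{-r^2}$. There we use $p\ge(\delta/M)\Gamma$, where $\log(M/\delta)=O(r^4)$. By (2), the quadratic polynomial $\log(G_1/\Gamma)$ has norm $O(r^3)$ in $L^2(G_1)$. The complement thus contributes $O(r^4e^{-r^2/2})\le1$, which proves (7).

*Step 2: the score.* Draw $\tau$ uniformly from $[1,2]$, and put $S=\Sigma+(1+\tau)I$. The convolution $p*\gamma_\tau$ is a Gaussian density times a polynomial that is bounded away from zero and computable from Gaussian moments. Write its score as

$$u(y):=\nabla\log(p*\gamma_\tau)(y)=-S^{-1}(y-\mu)+\zeta(y).$$

The relative de Bruijn identity (Verdú, 2010) states that

$$\frac{d}{d\tau}\operatorname{KL}(G_1*\gamma_\tau\,\|\,p*\gamma_\tau)=-\tfrac12\mathbf E_{y\sim\mathcal N(\mu,S)}\|\zeta(y)\|^2 .$$

Integrate over $[1,2]$ and use (7) with the data processing inequality. It is then likely that $\mathbf E\|\zeta(y)\|^2=O(h)$.

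*Step 3: the covariance.* Let $x$ be a pure sample plus $\gamma_\tau$ noise. Draw a uniformly random orthonormal basis $o_1,\dots,o_n$ and an independent $\chi$ distributed as the norm of a standard Gaussian vector. Each point $x\pm\chi o_j$ has law $\mathcal N(\mu,S)$. Put

$$F=\frac1{2\chi}\sum_j\big(u(x-\chi o_j)-u(x+\chi o_j)\big)o_j^\top .$$

Then

$$\|F-S^{-1}\|_F^2=\frac1{4\chi^2}\sum_j\|\zeta(x-\chi o_j)-\zeta(x+\chi o_j)\|^2 .$$

The sum has expectation $O(nh)$, and $\chi^2=\Omega(n)$ with any desired constant probability. So $\|F-S^{-1}\|_F^2=O(h)$ is likely.

Project $F$ in Frobenius norm onto the symmetric matrices with spectrum in $[(L+1+\tau)^{-1},(1+\tau)^{-1}]$. This convex set contains $S^{-1}$. Let $\hat S$ be the inverse of the projection, and put $\hat\Sigma'=\hat S-(1+\tau)I$. Then $0\preceq\hat\Sigma'\preceq LI$, and

$$\Delta:=\hat\Sigma'-\Sigma=\hat S(S^{-1}-\hat S^{-1})S\quad\text{satisfies}\quad\|\Delta\|_F=O(L^2\sqrt h)\le L^3/2 .$$

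*Step 4: the mean.* Define

$$a(y):=y+\hat Su(y)=\mu-\Delta S^{-1}(y-\mu)+\hat S\zeta(y).$$

For $y\sim\mathcal N(\mu,S)$, the middle term has covariance $W=\Delta S^{-1}\Delta$, and $\operatorname{tr}W\le L^6$. We obtain such a $y$ by adding noise to a fresh pure sample, and set $m'=a(y)$. It is likely that $\|m'-\mu\|=O(L^3)$.

*Step 5: the new scale.* The estimate $\hat\Sigma'$ may be too small in a few directions, in which $C$ must not shrink. To find them, take $t=L^{13}$ fresh independent pairs $y_j,y_j'\sim\mathcal N(\mu,S)$, and put

$$b_j=\frac{a(y_j)-a(y_j')}{\sqrt2},\qquad B=\frac1t\sum_jb_jb_j^\top,\qquad C'=\tfrac12I+L\hat\Sigma'+B .$$

We have $b_j=g_j+\hat S\zeta_j$, where the $g_j\sim\mathcal N(0,W)$ are independent and $\mathbf E\|\zeta_j\|^2=O(h)$. Moreover,

$$\mathbf E\Big\|\frac1t\sum_jg_jg_j^\top-W\Big\|_F^2\le\frac{3(\operatorname{tr}W)^2}t\le\frac3L .$$

By Markov's inequality, it is likely that $\operatorname{tr}B=O(L^6)$ and

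$$W\preceq I+\frac1t\sum_jg_jg_j^\top\preceq I+2B+O(h)\hat S^2 .$$

Expanding $W=\hat SS^{-1}\hat S-2\hat S+S$ shows that $S\preceq2\hat S+W$. Since $\hat S^2\preceq2L\hat\Sigma'+18I$ and $h=O(L/c_0)$, we conclude that

$$\Sigma\preceq S\preceq2B+O(h)(L\hat\Sigma'+I)\preceq LC' .$$

Together with $C'\succeq I/2$ and Steps 3 and 4, this shows that the new triple is valid. The bound $C'\preceq L^7I$ is immediate. Finally, $L\hat\Sigma'=L\Sigma+L\Delta$, at most $4L^8$ eigenvalues of $L\Delta$ exceed $1/4$, and $\operatorname{rank}B\le L^{13}$. This proves (6).

*Iteration.* After $4L$ repetitions we have a valid triple with

$$C\preceq L^{28L}e^L\Sigma,\qquad C\preceq5L\Sigma+N,\qquad\operatorname{rank}N\le8L^{14}.$$

In coordinates where $C=I$, at most $8L^{14}$ eigenvalues of $\Sigma$ are therefore below $1/(5L)$. Hence $\Sigma$ is within Frobenius distance $L^6$ of the convex set $\{X:X\succeq I/(5L)\}$. Let $Q$ be the projection of $\hat\Sigma$ onto this set. Projections are nonexpansive, so $\|Q-\Sigma\|_F\le L^3+L^6$. Since $I/(5L)\preceq Q\preceq LI$, the bounds (5) follow. ∎

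### 2.2 Finding the Thin Directions

Condition (5) still allows $G$ to be much thinner than $\mathcal N(m,Q)$ in a few unknown directions. This is the situation exploited by the hard instances. For small treewidth, these directions can be found from $Q$ alone.

Put $\Phi=Q^{-1}$. In this section, eigenvalues and orthogonality refer to the inner product $f^\top\Phi f'$. For a positive semidefinite $X$, we write $\|X\|_{\mathcal V}$ for the largest eigenvalue of its quadratic form restricted to a subspace $\mathcal V$. The entrywise product, taken in the original coordinates, is denoted by $\circ$.

**Lemma 6.** *Given $Q$ satisfying (5), one can find a subspace $\mathcal V$ of codimension $L^{O(1)}$ with $\|\Theta\|_{\mathcal V}\le L^{O(1)}$, in time $\exp(L^{O(1)})\log(2\kappa)$ and with probability $\exp(-L^{O(1)})$.*

The idea is as follows. Removing a few vertices splits the graph into blocks, each carrying a small share of the thin directions. Deleting the entries between blocks leaves $\Theta$ unchanged, but dilutes the low-rank discrepancy between $\Theta$ and $\Phi$. The block-diagonal part of $\Phi$ therefore bounds $\Theta$. We cannot find the blocks, but a convex relaxation of a partition has the same effect.

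**Proof.** Put $\rho=L^{17}$. By (3) and (5), we have $\Phi\preceq\rho\Theta$ and $\Theta\preceq Ke^{L^2}\Phi$, and at most $\rho$ eigenvalues of $\Theta$ exceed $\rho$. Simultaneous diagonalization gives

$$\Theta\preceq\rho\Phi+R,\qquad R=\sum_{l\le\rho}z_lz_l^\top\preceq\Theta .\tag{8}$$

By (4), $z_l=\sum_ec_{le}v_e$ with $\sum_ec_{le}^2\le1$. Assign to vertex $j$ the weight

$$\tilde\pi_j=\sum_l\ \sum_{e:\,j\in\operatorname{supp}v_e}c_{le}^2 .$$

These weights sum to at most $\rho s$, so $\tilde\pi\le\rho s\,\pi$ for some probability vector $\pi$. The procedure does not know $\pi$. Put $\eta=1/(2\rho s)$.

*Local partitions.* For $U\subseteq[n]$, let $\mathbb R^U$ be the space of vectors supported on $U$. A *local partition* $\nu$ of $U$ assigns a distribution over partitions of $J$ to every $J\subseteq U$ with $|J|\le2s$, consistently under restriction. This is a relaxation in the style of Sherali & Adams (1990).

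Let $\Omega_{ij}$ be the probability that $i$ and $j$ share a cell. Write $j\sim J$ if $j$ shares a cell with an element of $J$. For $|J|\le s$ and a partition $\sigma$ of $J$ with positive probability, define the *test*

$$g_{J,\sigma}(j)=\nu(j\sim J\mid\sigma)\quad\text{for }j\in U,\qquad g_{J,\sigma}(j)=0\quad\text{otherwise}.$$

We claim that if $\Omega\succeq0$ and every test satisfies $\langle\pi,g\rangle\le\eta$, then

$$\Theta\preceq2\rho s\,(\Phi\circ\Omega)\quad\text{on }\mathbb R^U.\tag{9}$$

Fix $f\in\mathbb R^U$ and put $J_e=U\cap\operatorname{supp}v_e$. For a partition into cells $b$, let $f_b$ be the restriction of $f$ to $b$, and let $a_e=(\sum_b(v_e^\top f_b)^2)^{1/2}$. This depends only on the partition of $J_e$. We have $f^\top(\Theta\circ\Omega)f=\sum_e\mathbf E\,a_e^2$ and $(v_e^\top f)^2\le s\,a_e^2$. Therefore

$$\Theta\preceq s\,(\Theta\circ\Omega)\quad\text{on }\mathbb R^U.\tag{10}$$

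Write $e\sim e'$ if some cell meets both $J_e$ and $J_{e'}$. Each expectation in the next display involves at most $2s$ vertices, so it is an ordinary expectation:

$$\begin{aligned}
f^\top(R\circ\Omega)f&=\sum_{l,e,e'}c_{le}c_{le'}\,\mathbf E\sum_b(v_e^\top f_b)(v_{e'}^\top f_b)\\
&\le\sum_{l,e,e'}|c_{le}c_{le'}|\,\mathbf E[a_ea_{e'}\mathbf 1_{e\sim e'}]\\
&\le\sum_{l,e,e'}c_{le'}^2\,\mathbf E[a_e^2\mathbf 1_{e\sim e'}]
\ \le\ \sum_e\sum_{j\in U}\tilde\pi_j\,\mathbf E[a_e^2\mathbf 1_{j\sim J_e}].
\end{aligned}$$

The first inequality is Cauchy–Schwarz over cells. The second uses $2|c_{le}c_{le'}|a_ea_{e'}\le c_{le'}^2a_e^2+c_{le}^2a_{e'}^2$ and symmetry.

Conditioning on the partition of $J_e$ bounds the last sum by $\rho s\eta\sum_e\mathbf E\,a_e^2$. Thus $R\circ\Omega\preceq\frac12\Theta\circ\Omega$. By (8) and the Schur product theorem,

$$\Theta\circ\Omega\preceq\rho\,\Phi\circ\Omega+\tfrac12\Theta\circ\Omega .$$

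Combined with (10), this proves (9).

*The procedure.* We maintain a set $U$, a subspace $\mathcal V\subseteq\mathbb R^U$ and a probability vector $\hat\pi$ on $[n]$. Initially $U=[n]$, $\mathcal V=\mathbb R^n$ and $\hat\pi$ is uniform. Put $\beta=\eta/(24s)$ and $t=4\rho^3s$. Each round has three steps.

1. Guess at most $s/\beta$ vertices whose removal leaves, in the graph of $\Theta$ on $U$, only connected components of $\hat\pi$-mass at most $\beta$. Remove them from $U$, and replace $\mathcal V$ by $\mathcal V\cap\mathbb R^U$.

2. Consider the local partitions of $U$ with $\Omega\succeq0$ and $\langle\hat\pi,g\rangle\le\eta/4$ for all tests. Among them, minimize up to additive error one
$$\operatorname{cost}(\nu)=\sum_i(\lambda_i-\rho^2)_+,$$
where the $\lambda_i$ are the eigenvalues of $\Phi\circ\Omega$ on $\mathcal V$.

3. Guess whether the solution has a test $g$ with $\langle\pi,g\rangle>\eta$. If so, guess $g$ and *reweight*: multiply $\hat\pi_j$ by $2^{g(j)}$ and normalize. Otherwise *cut*: replace $\mathcal V$ by the orthogonal complement in $\mathcal V$ of the top $t$ eigenvectors of $\Phi\circ\Omega$.

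We stop after $2L^2$ cuts, or when $\mathcal V=\{0\}$.

The set in step 1 exists by the usual separator argument. In a rooted tree decomposition, take a deepest node whose subtree covers mass more than $\beta$. Remove its bag, set aside the other vertices of that subtree, and repeat. This happens at most $1/\beta$ times. Step 2 is a convex program, and Appendix B shows that it can be solved in the stated time.

*There are few reweightings.* Since $2^g\le1+g$ on $[0,1]$, the normalizing constant is at most $1+\eta/4$. Each reweighting thus decreases $\operatorname{KL}(\pi\|\hat\pi)$ by at least $\eta\log2-\eta/4\ge\eta/3$. This is the standard multiplicative weights argument (Arora et al., 2012). The divergence starts at no more than $\log n$, so there are at most $3\eta^{-1}\log n$ reweightings.

*Cuts make progress.* Let $\Lambda=\|\Theta\|_{\mathcal V}$ after step 1. The partition of $U$ into connected components is feasible, because $s\beta\le\eta/4$. Its matrix $\Omega^*$ satisfies

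$$\Phi\circ\Omega^*\preceq\rho\,\Theta\circ\Omega^*=\rho\,\Theta\quad\text{on }\mathbb R^U.$$

On $\mathcal V$, at most $\rho$ eigenvalues of $\rho\Theta$ exceed $\rho^2$, and each is at most $\rho\Lambda$. The computed solution therefore has cost at most $\rho^2\Lambda+1$. In a cutting round (9) applies, so the new subspace satisfies

$$\|\Theta\|_{\mathcal V}\le2\rho s\Big(\rho^2+\frac{\rho^2\Lambda+1}t\Big)\le\frac\Lambda2+3\rho^3s .$$

No step increases $\|\Theta\|_{\mathcal V}$, and its initial value is at most $Ke^{L^2}$. After $2L^2$ cuts it is at most $1+6\rho^3s$. There are $L^{O(1)}$ rounds, and each increases the codimension by at most $s/\beta+t=L^{O(1)}$. ∎

### 2.3 Assembling the Reference

**Proof of Lemma 2.** Run Lemmas 5 and 6, and use coordinates in which $m=0$ and $Q=I$. Write $x=(z,y)\in\mathcal V^\perp\oplus\mathcal V$ and $d=\dim\mathcal V^\perp$.

From $O(d)$ pure samples we find, with constant probability, an affine change of $z$ after which

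$$\tfrac12I\preceq\operatorname{Cov}_G(z)\preceq2I,\qquad\|\mathbf E_Gz\|=O(\sqrt d).$$

We return the Gaussian that is standard in the new coordinates $(z,y)$.

Let $G=\mathcal N(a,S)$ in these coordinates. By (5), $\|a\|\le L^{O(1)}$, $S\preceq2L^8I$ and $\|S-I\|_F\le L^8+2L^8\sqrt{2d}$.

It remains to bound $S^{-1}$. The conditional precision of $y$ given $z$ is the restriction of $\Sigma^{-1}\preceq\Theta$ to $\mathcal V$, so its norm is $L^{O(1)}$. The regression matrix $A$ of $y$ on $z$ satisfies $A\operatorname{Cov}(z)A^\top\preceq\operatorname{Cov}(y)$, so $\|A\|^2\le4L^8$. The quadratic form of $S^{-1}$ is

$$z^\top\operatorname{Cov}(z)^{-1}z+(y-Az)^\top\operatorname{Cov}(y\mid z)^{-1}(y-Az)\le L^{O(1)}\big(\|z\|^2+\|y\|^2\big).$$

Thus (2) holds with $r=L^{O(1)}$. ∎

## 3. Graphs of Large Treewidth

One might hope to replace treewidth by a weaker measure, such as the maximum degree. The following reduction is an obstacle, even when all components share one known graph. Grid minors play a similar role in the hardness of inference (Chandrasekaran et al., 2008).

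**Theorem 7.** *There is a constant $c>0$ with the following property. Let $H$ be a graph of treewidth $w$ on $n$ vertices, let $2\le d\le w^c$, and let $b\ge n$. In randomized time $\operatorname{poly}(b)$ one can find an invertible linear map $T$ of $\mathbb R^d\times\mathbb R^{n-d}$ such that the following holds. For every Gaussian $G$ on $\mathbb R^d$ with covariance eigenvalues in $[2^{-b},2^b]$, the image of $G\otimes\mathcal N(0,I)$ under $T$ is within total variation $2^{-b}$ of a graphical model on $H$ with condition number $2^{O(b)}$.*

**Proof.** Consider graphs $H_1,H_2$ on at most $n$ vertices, with variables $y$ and $x$ respectively. Say that $H_2$ *encodes* $H_1$ if there is an invertible linear map $x=M(y,z)$ with $\|M\|,\|M^{-1}\|\le2^{O(n)}$ such that:

- each $z_j$, as a function of $x$, involves only a clique of $H_2$;
- on the subspace $z=0$, each $y_i$ appears at some vertex of $H_2$, and for each edge $\{i,j\}$ of $H_1$ the values $y_i,y_j$ appear at the ends of some edge of $H_2$.

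Let $\Psi$ be supported on $H_1$, with eigenvalues between $2^{-O(b)}$ and $2^{O(b)}$. Placing its entries on those vertices and edges gives a matrix $\tilde\Psi$ supported on $H_2$. The form $x^\top\tilde\Psi x+\delta^{-2}\|z\|^2$ is also supported on $H_2$. At $x=M(y,\delta\xi)$ it equals $y^\top\Psi y+\|\xi\|^2$, up to a quadratic form of norm $\delta\,2^{O(b)}$.

Take $\delta=2^{-Cb}$ for a large constant $C$. The form is then positive definite, with eigenvalues between $2^{-O(b)}$ and $2^{O(b)}$. Let $y\sim\mathcal N(\mu,\Psi^{-1})$ and $\xi\sim\mathcal N(0,I)$. By Pinsker's inequality, the law of $M(y,\delta\xi)$ is within $2^{-b-1}$ of the Gaussian with this precision and mean $M(\mu,0)$. We apply this construction twice.

First, a planar graph on $O(d^2)$ vertices encodes the complete graph on $d$ vertices. Draw $d$ wires so that each pair crosses once. Replace a crossing with incoming values $x_1,x_2$ by

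$$x_0=x_1+x_2,\qquad x_3=x_0-x_1,\qquad x_4=x_0-x_2 .$$

The outputs $x_3,x_4$ are the swapped inputs. The three equations live on the triangles of a planar fan with center $x_0$ and path $x_3,x_1,x_2,x_4$. In particular, $x_1$ and $x_2$ are adjacent. Join consecutive gadgets by edges carrying equality constraints, and let $z$ consist of the residuals of all equations. Each vertex is a residual plus a signed sum of at most two earlier vertices, which gives the norm bounds.

Second, a graph encodes each of its minors. Take $y_i$ to be the value at a root of the $i$-th branch set. Let $z$ consist of the differences along spanning trees of the branch sets and the values at unused vertices.

Every planar graph on $N$ vertices is a minor of a grid of side $O(N)$ (Robertson et al., 1994), and for our graph the wiring diagram gives such an embedding explicitly. Every graph of treewidth $w$ has a grid minor of side $\Omega(w^{c'})$, for an absolute $c'>0$, which can be found in randomized polynomial time (Chekuri & Chuzhoy, 2016). For small enough $c$, the planar graph is therefore a minor of $H$. ∎

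The map $T$ does not depend on $G$, so it can be applied to samples of a mixture. Suppose a learner for mixtures on $H$ uses at most $2^b/100$ samples and outputs a sampler. Applying $T$ to the data and $T^{-1}$ to the output, and keeping the first $d$ coordinates, gives a learner for arbitrary mixtures in dimension $d$.

Now suppose that mixtures of $\operatorname{poly}(d)$ Gaussians in $\mathbb R^d$, with parameters of polynomial bit length, require time $\exp(d^{\Omega(1)})$ at constant error. This is what the statistical query bound of Diakonikolas et al. (2017) predicts. Then, up to polynomial factors, the problem on every graph of treewidth $w$ requires time $\exp(w^{\Omega(1)})$. Under this hypothesis, polylogarithmic treewidth is necessary for quasi-polynomial learning, and Theorem 1 shows that it is sufficient.

## 4. Conclusion

We have shown that mixtures of Gaussian graphical models of small treewidth can be learned in quasi-polynomial time, without knowing the graphs and with only logarithmic dependence on the condition number. The main reason is that small separators prevent a thin direction from staying hidden once the rest of the covariance is approximately known.

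The result has limitations. The output is a squared-polynomial density rather than a mixture of graphical models. The exponent is large, the analysis uses real arithmetic, and the converse is conditional on the hardness of general Gaussian mixtures. Our argument also does not cover discrete trees with arbitrary conditional probability tables.

## A. Properties of Squared-Polynomial Models

**Proof of Lemma 3.** We may assume that $\Gamma=\mathcal N(0,I)$ and $S=\operatorname{diag}(\lambda_i)$. Let $\psi=\sqrt{G/\Gamma}$, a unit vector in $L^2(\Gamma)$, and let $\psi_j$ be its Hermite component of degree $j$.

For $|z|<1$, we have $\sum_jz^j\|\psi_j\|^2=\mathbf E\,\psi(X)\psi(Y)$, where $X,Y$ are standard Gaussian vectors with correlation $z$. Put $\theta_i=(\lambda_i-1)/(\lambda_i+1)$. Integrating in the independent variables $X+Y$ and $X-Y$ gives

$$\sum_jz^j\|\psi_j\|^2=\prod_i\sqrt{\frac{1-\theta_i^2}{1-\theta_i^2z^2}}\ \exp\!\Big(\frac{a_i^2(z-1)}{2(\lambda_i+1)(1-\theta_iz)}\Big).$$

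By analyticity, the identity holds for $|z|<1/\max_i|\theta_i|$.

Since $|\theta_i|\le1-1/r$, we may take $z=1+1/(2r)$. Then $1-|\theta_i|z\ge1/(2r)$ and $z^2-1\le3/(2r)$, so the $i$-th factor is at most $\exp(\frac32\theta_i^2+\frac12a_i^2)$. As $|\theta_i|\le|\lambda_i-1|$, the product is at most $e^{2r^2}$. Using $\log z\ge1/(3r)$ and $D=12r^3$, we obtain

$$\sum_{j>D}\|\psi_j\|^2\le e^{2r^2-D/(3r)}=e^{-2r^2}.$$

Let $f$ be the normalization of $\sum_{j\le D}\psi_j$. Then $q=\Gamma f^2$ lies in the model, and

$$\operatorname{TV}(G,q)\le\tfrac12\|f-\psi\|\,\|f+\psi\|=\sqrt{1-\langle f,\psi\rangle^2}\le e^{-r^2}.\qquad∎$$

**Proof of Lemma 4.** The conclusion is an approximate form of the optimality condition for maximum likelihood over a convex family (Lindsay, 1983). Write $p_A(x)=\langle A,X(x)\rangle$ with $X(x)\succeq0$.

Run projected online gradient ascent over the parameter set, using fresh samples $x_1,\dots,x_T$. At the iterate $A_t$, use the gradient

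$$Y_t=\frac{X(x_t)}{p_{\bar A_t}(x_t)},\qquad\bar A_t=(1-\delta)A_t+\frac\delta MI .$$

Then $\|Y_t\|_F\le\operatorname{tr}Y_t\le M/\delta$ and $\langle A_t,Y_t\rangle\le(1-\delta)^{-1}\le1+2\delta$. The parameter set has Frobenius diameter at most $\sqrt2$. With a suitable step size, the regret bound of Zinkevich (2003) gives

$$\sum_t\langle B-A_t,Y_t\rangle\le2M\sqrt T/\delta\quad\text{for every parameter }B.$$

Let $\bar Y_t$ be the expectation of $Y_t$ given the past. Martingale differences are orthogonal, so Markov's inequality gives $\|\sum_t(Y_t-\bar Y_t)\|_F\le M\sqrt T/\delta^2$ with probability at least $1-\delta$.

Let $\hat A$ be the average of the $\bar A_t$. By convexity of $u\mapsto1/u$, for all $B$ simultaneously,

$$\mathbf E_P\frac{p_B}{p_{\hat A}}\le\frac1T\sum_t\langle B,\bar Y_t\rangle\le1+2\delta+\frac{2M}{\delta^2\sqrt T}.$$

It suffices to take $T=\lceil4M^2/\delta^6\rceil$. ∎

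**Sampling.** Choose block $j$ with probability $\operatorname{tr}A_j$, and use coordinates in which $\Gamma_j$ is standard. The normalized block density is at most $\Gamma_j\|\phi_j\|^2$. For $0<z<1$, Mehler's formula bounds this by $z^{-D}(1-z)^{-n}$ times the density of $\mathcal N(0,\frac{1+z}{1-z}I)$. With $z=1/(n+1)$, rejection sampling needs at most $e(n+1)^D$ trials in expectation.

## B. Solving the Convex Program

The variables in step 2 of Lemma 6 are $\exp(L^{O(1)})$ local probabilities. Normalization and consistency define an affine space. Each test constraint becomes linear after multiplication by the probability of $\sigma$. The constraint $\Omega\succeq0$ and the cost are convex, and eigendecompositions give separating hyperplanes and subgradients.

We exhibit an interior point. With probability $1/2$, use the partition into singletons. Otherwise, choose a uniformly random subset of $U$ of size $\min(2s,|U|)$, partition it uniformly at random, and leave the other vertices as singletons.

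Every local probability is then at least $\exp(-L^{O(1)})$, and $\Omega\succeq I/2$. The cells meeting a set of size at most $s$ contain at most $3s$ vertices, each of $\hat\pi$-mass at most $\beta$. All tests thus have $\hat\pi$-value at most $\eta/8$. Within the affine space, the feasible set therefore contains a ball of radius $\exp(-L^{O(1)})$ and lies in a ball of radius $\exp(L^{O(1)})$.

Entrywise multiplication by a correlation matrix does not increase the Euclidean operator norm. The cost hence lies between zero and $n$ times the condition number of $Q$, which is at most $\kappa\exp(L^{O(1)})$ by (5).

The ellipsoid method returns a feasible point within one of the optimum. Its number of operations is polynomial in the dimension, times the logarithm of the ratio of the two radii and of the range of the objective (Ben-Tal & Nemirovski, 2001). Here this is $\exp(L^{O(1)})\log(2\kappa)$.
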